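# Graph Recovery for Truncated Gaussians on General Convex Domains under Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse Gaussian graphical models on a restricted domain typically need the domain to have substantial Gaussian mass, or long sections parallel to the coordinate axes. A rotated cube has neither. We give a randomized estimator for convex domains accessed through a membership oracle. We assume a precision matrix with bounded spectrum and degree, nonzero entries of size at least $\delta$, and restricted strong convexity of a population likelihood at the true parameter. The estimator then recovers the graph on $m$ nodes exactly from $O(\delta^{-2}\log^2(m/\delta))$ samples. Its running time is polynomial, with logarithmic dependence on an inner radius. Up to a polynomially small remainder, its error is a centered Gaussian matrix with known variance. We verify the convexity assumption for two classes of polyhedra. We also verify it for a curved domain on which maximum likelihood converges to a false edge whenever $\log m\ll n\ll\sqrt m$.

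## 1 Introduction

A Gaussian graphical model truncated to a known domain $\mathfrak D\subseteq\mathbb R^m$ has density

$$p_{\eta,K}(x)\propto\exp\big(-\tfrac12x^\top Kx+\eta^\top x\big)\mathbb 1_{\mathfrak D}(x).\tag{1}$$

Its graph is the support of $K$. Without truncation, a graph of bounded degree can be learned from $O(\log m)$ observations. We ask when a comparable sample size suffices on a convex domain whose geometry is unrelated to the coordinates.

### 1.1 Score Matching and Likelihood Methods

Score matching (Hyvärinen, 2005) avoids the normalizing constant in (1). Lin et al. (2016) and Yu et al. (2019) developed its high-dimensional theory on the orthant. Yu et al. (2020) extended it to general domains by weighting each partial derivative with a function of the component-wise distance to the boundary. Related weighted estimators are studied by Liu et al. (2022), by Shetty et al. (2026) on convex domains, and by Fan et al. (2026) on bounded product domains.

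Theorem 8 of Yu et al. (2020) gives support recovery on convex domains under irrepresentability. Its sample size is $\log m$ times quantities that depend on the domain. On a rotated cube the component-wise distances have order $m^{-1/2}$, and the resulting error bound is at least of order $\sqrt{m\log m/n}$ (Example 1).

Likelihood methods have been analyzed when $\mathfrak D$ has constant Gaussian mass. Daskalakis et al. (2018) use order $m^2$ samples. Bhattacharyya et al. (2021) reduce this to the number of nonzero entries of $K$, up to logarithms, which is still at least $m$. These results control the Frobenius error. When $n\ll m$, that error is large and may be concentrated on a few entries. Proposition 4 shows that this does happen.

### 1.2 A Method for General Convex Domains

Our main result, Theorem 5, shows that restricted strong convexity of the likelihood suffices for exact recovery with polylogarithmically many samples. When $\eta$ is unknown, the likelihood in question is a conditional likelihood that eliminates it. We make no further assumption on the mass of $\mathfrak D$, its sections or its boundary, and we do not assume irrepresentability. For fixed degree, spectral bounds and curvature, the sample size is optimal up to logarithmic factors.

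The estimator repeatedly compares a batch of data with a synthetic batch. The synthetic batch is drawn so that a centered, essentially Gaussian estimation error is invariant under the comparison, whatever the domain. We then show that the law of the estimator contracts to this invariant law. Any bias therefore decays geometrically, although the noise itself remains large in Frobenius norm.

Several ingredients have precedents.

- Exchanging a conserved statistic with an auxiliary variable is the idea of the demon algorithm of Creutz (1983).
- Resampling given a noisy sufficient statistic is used for testing by Barber and Janson (2022).
- Our treatment of the $\ell_1$ penalty resembles Bregman iteration (Yin et al., 2008).
- Trading Wasserstein distance for relative entropy follows the shifted divergences of Feldman et al. (2018).

### 1.3 Organization of the Paper

Section 2 collects background, and Section 3 states the assumptions and defines the estimator. Section 4 treats examples of domains. Section 5 contains the main theorem. The longer proofs are in the Appendix.

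### 1.4 Notation

Matrix parameters are symmetric, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is the Euclidean norm.

We write $K=[\kappa_{jk}]$ for the true parameter, $S$ for its support including the diagonal, and $\sigma=\operatorname{sign}(K)$ entrywise. The matrix $A_S$ agrees with $A$ on $S$ and vanishes elsewhere. The quadratic Wasserstein distance is $\mathcal W_2$, and $c,C$ denote positive absolute constants.

## 2 Preliminaries

Throughout, $\mathfrak D$ is convex with nonempty interior.

### 2.1 Removing the Linear Parameter

Let $t(u)=-uu^\top/2$. For a convex set $\mathfrak E=-\mathfrak E$ with nonempty interior, let $P_{K,\mathfrak E}$ have density proportional to $e^{\langle K,t(u)\rangle}\mathbb 1_{\mathfrak E}(u)$. Given independent observations $X,X'$ from (1), set

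$$\bar X=\frac{X+X'}2,\qquad U=\frac{X-X'}{\sqrt2},\qquad\mathfrak E=\{u:\bar X\pm u/\sqrt2\in\mathfrak D\}.$$

The parallelogram identity shows that

$$U\mid\mathfrak E\sim P_{K,\mathfrak E}.\tag{2}$$

We use the data only through independent copies of $(\mathfrak E,U)$. In the *centered symmetric case*, where $\eta=0$ and $\mathfrak D=-\mathfrak D$, one may instead take $(\mathfrak E,U)=(\mathfrak D,X)$. Sections 3 and 5 apply to either choice.

### 2.2 Known Inequalities

**(F1)** Suppose $\mu\propto e^{-F}$ on a convex set and $F(x)-a|x|^2/2$ is convex. We call $\mu$ $a$-strongly log-concave. Then $\operatorname{Var}_\mu f\le a^{-1}\mathbb E_\mu|\nabla f|^2$, centered 1-Lipschitz functions are sub-Gaussian with variance proxy $1/a$, and $\mathcal W_2^2(\nu,\mu)\le(2/a)\,\mathrm{KL}(\nu\|\mu)$. See Bobkov and Ledoux (2000).

**(F2)** Suppose $\mu\propto e^{-F}$ on a Euclidean space, with $F$ convex and continuously differentiable. Any $\nu$ has a coupling $x\sim\mu$, $y\sim\nu$ with

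$$\mathbb E\big[F(y)-F(x)-\langle\nabla F(x),y-x\rangle\big]\le\mathrm{KL}(\nu\|\mu).$$

See Bobkov and Ledoux (2000) and Cordero-Erausquin (2017).

**(F3)** A quadratic polynomial $q$ of a Gaussian vector satisfies $\mathbb P(|q|\le x(\mathbb Eq^2)^{1/2})\le C\sqrt x$ (Carbery and Wright, 2001). Hence its variance given an event of probability at least $\alpha$ is at least $c\alpha^4\operatorname{Var}q$.

**(F4)** Consider two centered Gaussian vectors in $\mathbb R^N$, $N\ge2$, one of which has unit variances. If their covariances differ entrywise by at most $x$, their distribution functions differ by at most $C\sqrt x\log N$ (Chernozhukov et al., 2022).

## 3 Estimation on General Convex Domains

### 3.1 Assumptions on the Parameter and the Domain

For $\|A\|_{\rm op}<1$, define

$$\psi(A)=\mathbb E\,\mathrm{KL}(P_{K,\mathfrak E}\,\|\,P_{K+A,\mathfrak E}).$$

This is the excess population negative log-likelihood in (2). It is smooth and strictly convex.

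Fix $d,\Lambda\ge1$ and $\delta,\gamma\in(0,1]$. Put $\Gamma=C_0\sqrt d\,\Lambda/\gamma$, where $C_0$ is a sufficiently large absolute constant. We assume the following.

**(A.1)** $I\preceq K\preceq\Lambda I$. Each row of $K$ has at most $d$ nonzero entries, each of absolute value at least $\delta$.

**(A.2)** For all $A$ with $\|A\|_{\rm op}\le1/2$,

$$\psi(A)\ge\gamma\|A\|_F^2-\frac{\delta}{2\Gamma}\|A_{S^c}\|_1.$$

Assumption (A.2) is a population form of restricted strong convexity (Negahban et al., 2012). It follows from a sparse eigenvalue condition on the Fisher information

$$\mathcal I_{K'}(A)=\mathbb E\operatorname{Var}_{P_{K',\mathfrak E}}\langle A,t\rangle,$$

where $\mathfrak E$ keeps its true law.

**Lemma 1.** *Let $r\in(0,1/2]$, $\gamma_0\in(0,1]$ and $\gamma=r\gamma_0/2$, and assume (A.1). Suppose $\mathcal I_{K'}(A)\ge\gamma_0\|A\|_F^2$ whenever $\|K'-K\|_{\rm op}\le r$ and $A$ has at most $d+9\Gamma^2/\delta^2$ nonzero entries per row. Then (A.2) holds.*

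*Proof.* Let $\|A\|_{\rm op}\le1/2$ and $\vartheta=\delta/(6\Gamma)$. Write $A=A'+A''$, where $A''$ holds the entries outside $S$ of size at most $\vartheta$. The rows of $A$ have norm at most $1/2$, so $A'$ has the required sparsity. Also $\|A''\|_F^2\le\vartheta\|A_{S^c}\|_1$, and (F1) gives $\mathcal I_{K'}(A'')\le4\|A''\|_F^2$. Thus

$$\mathcal I_{K'}(A)\ge\tfrac12\mathcal I_{K'}(A')-\mathcal I_{K'}(A'')\ge\tfrac{\gamma_0}2\|A\|_F^2-6\vartheta\|A_{S^c}\|_1.$$

Now use $\psi(A)\ge\int_0^{2r}(1-x)\mathcal I_{K+xA}(A)\,dx\ge r\min_{0\le x\le2r}\mathcal I_{K+xA}(A)$. ∎

### 3.2 The Estimator

Given $n$ observations, set

$$\ell=\log(mn),\qquad J=\lceil16\ell\rceil,\qquad b=\lfloor n/(2J)\rfloor,\qquad\varepsilon=\Gamma/b.$$

Form $J$ batches, each containing $b$ independent copies of $(\mathfrak E,U)$. For $\mathbf v=(v_1,\dots,v_b)$, write $T(\mathbf v)=\sum_it(v_i)$. Let $\mathcal C=\{\Theta:I/2\preceq\Theta\preceq2\Lambda I\}$, and define

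$$\phi(\Theta;M)=\langle\Theta,M\rangle-\tfrac12\|\Theta\|_F^2-\delta\|\Theta\|_1,\qquad\Phi(M)=\max_{\Theta\in\mathcal C}\phi(\Theta;M).$$

Finally, let $H(x)=(x+\delta\operatorname{sign}x)\mathbb 1\{|x|>\delta/2\}$ act entrywise on matrices.

**Definition 1.** One *round* maps $\Theta\in\mathcal C$ and a fresh batch $(\mathfrak E_i,U_i)_{i\le b}$ to $\Theta^+\in\mathcal C$ as follows.

1. Put $M(\mathbf v)=H(\Theta)+\varepsilon\big(T(\mathbf U)-T(\mathbf v)\big)$.
2. Draw $\mathbf V$ from the law $Q$ on $\prod_i\mathfrak E_i$ with density proportional to $\exp\{-\Phi(M(\mathbf v))/\varepsilon\}$.
3. Let $\Theta^+$ maximize $\phi(\,\cdot\,;M(\mathbf V))$ over $\mathcal C$.

Start from $\Theta=I$ and run $J$ rounds. The estimator $\hat K$ is the final iterate with all entries of size at most $\delta/2$ set to zero.

### 3.3 Computation

**Lemma 2.** *The potential $F(\mathbf v)=\Phi(M(\mathbf v))/\varepsilon$ is even, $Q$ is $\frac12$-strongly log-concave, and $|\mathbf v|^2/4\le F(\mathbf v)-F(0)\le\Lambda|\mathbf v|^2$.*

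*Proof.* The function $F$ is a maximum over $\Theta\in\mathcal C$ of functions $c_\Theta+\frac12\sum_iv_i^\top\Theta v_i$, where $c_\Theta$ does not depend on $\mathbf v$. ∎

Evaluating $F$ is a convex program, and membership in $\mathfrak E_i$ takes at most two queries to $\mathfrak D$. Let $r_0$ be the minimum of 1 and the inradii of all the sets $\mathfrak E_i$. Bisection along the coordinate axes determines $r_0$ within a factor $2\sqrt m$.

In the real-number oracle model, the algorithms of Lovász and Vempala (2006) sample $Q$ to total variation error $\zeta$ in time polynomial in $m$, $n$, $\Lambda$, $1/\zeta$ and $\log(1/r_0)$. This adds at most $J\zeta$ to the failure probability below. An inverse-polynomial error in step 3 only enters the remainder term in Proposition 7. We therefore analyze exact rounds.

## 4 Examples of Domains

### 4.1 Polyhedra

**Proposition 3.** *Assume (A.1), let $\eta$ be arbitrary, and use paired observations.*

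*(a) Suppose $\mathfrak D$ is an intersection of $N$ half-spaces and has mass at least $\alpha$ under $\mathcal N(K^{-1}\eta,K^{-1})$. Then (A.2) holds with $\gamma=c\alpha^{12}/(\Lambda\log 2N)^2$.*

*(b) Suppose $\mathfrak D=\{x:l_i\le a_i^\top x\le h_i,\ i\le N\}$, with unit vectors $a_i$ and possibly infinite endpoints. Suppose that for some $\beta\ge2$:*

- *$\sum_ia_ia_i^\top\preceq\beta I$;*
- *any $N/\beta$ or fewer of the $a_i$ have Gram matrix at least $I/\beta$;*
- *$\operatorname{Var}(a_i^\top X)\ge1/\beta$ for all $i$.*

*Then (A.2) holds with $\gamma=(\beta\Lambda)^{-C}$, whatever the mass of $\mathfrak D$.*

**Example 1 (Rotated cube).** Let $O$ be orthogonal with entries $\pm m^{-1/2}$. Take $\mathfrak D=\{x:\|Ox\|_\infty\le1\}$, $K=I$ and $\eta=0$. The mass is exponentially small, and Proposition 3(b) applies with $\beta=4$.

The coordinates of $OX$ are independent, with densities bounded below on $[-1,1]$. Changing $X_j$ by $x$ moves each of them by $\pm x/\sqrt m$. The $j$th component-wise distance $\varphi_j$ therefore has $\mathbb E\varphi_j^2\le C/m$.

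A weight that vanishes at the boundary and has derivative bounded by $M'$ is at most $M'\varphi_j$. The diagonal entries of the population score matching Hessian are thus at most $CM'/\sqrt m$. In the notation of Yu et al. (2020), $M'c_{\Gamma_0}\ge c\sqrt m$. The error bound in their Theorem 8 is then at least $c\sqrt{m\log m/n}$.

### 4.2 A Domain on Which Maximum Likelihood Fails

Write $x=(x_1,x_2,z)$ with $z\in\mathbb R^{m-2}$. Set

$$w=\frac{x_1+x_2}{\sqrt2},\qquad h(z)=\frac1{\sqrt{m-2}}\sum_i\Big(|z_i|-\sqrt{2/\pi}\Big),\qquad\mathfrak D=\{x:w^2+h(z)\le20\}.$$

**Proposition 4.** *Consider the centered symmetric case on this domain, with $K=I$.*

*(a) Assumption (A.2) holds with an absolute constant $\gamma$.*

*(b) Maximize the likelihood over positive definite matrices whose only free off-diagonal entries are $\kappa_{12}=\kappa_{21}$. If $n/\log m\to\infty$ and $n/\sqrt m\to0$, the estimate of $\kappa_{12}$ converges in probability to a positive constant.*

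The $m-2$ small errors in the fitted variances of $z$ accumulate in $h$, and the boundary passes them on to one edge. Thus (A.2) does not make maximum likelihood entrywise consistent, even when almost the whole support is known.

## 5 Theoretical Properties

Let $G$ be a symmetric Gaussian matrix supported on $S$. Its entries on and above the diagonal are independent and centered, with variance $1$ on the diagonal and $1/2$ elsewhere in $S$.

**Theorem 5.** *Let $\mathfrak D$ be convex with nonempty interior, and assume (A.1) and (A.2). There is an absolute constant $C_1$ such that, if*

$$n\ge C_1\Gamma^2(\delta^{-2}+d^2)\log^2(mn),\tag{3}$$

*then $\hat K$ can be coupled with $G$ so that the following hold with probability at least $1-1/(mn)$.*

*(a) $\hat K$ has support $S$ and sign pattern $\sigma$.*

*(b) $\|\hat K-K-\sqrt\varepsilon\,G\|_F\le(mn)^{-2}$.*

*(c) $\|\hat K-K\|_\infty\le C\sqrt{\Gamma/n}\,\log(mn)$.*

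Since $\varepsilon$ is known, part (b) gives confidence intervals for any fixed linear functional $\langle A,K\rangle$, with variance $\varepsilon\|A_S\|_F^2$. For small $\delta$, order $\delta^{-2}\log m$ samples are needed already on $\mathbb R^m$ (Wang et al., 2010).

### 5.1 An Invariant Distribution

The objects in this subsection depend on $K$ and are used only in the analysis. Let $\rho=\min\{\delta/4,1/(2d)\}$. Let $\mathcal B$ be the set of matrices $Y$ supported on $S$ with $\|Y-K\|_\infty\le\rho$. Then $\mathcal B\subseteq\mathcal C$, and every $Y\in\mathcal B$ has sign pattern $\sigma$.

On matrices $z$ supported on $S$, define

$$\Phi_0(z)=\max_{Y\in\mathcal B}\big\{\langle Y,z\rangle-\tfrac12\|Y\|_F^2\big\},\qquad\mu(dz)\propto\exp\frac{\langle K,z\rangle-\Phi_0(z)}\varepsilon\,dz.$$

The gradient of $\Phi_0$ is the projection $\Pi$ onto $\mathcal B$. Write $\bar\mu$ for the law of $\Pi Z$ when $Z\sim\mu$.

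Condition (3) implies

$$\Gamma\varepsilon\ell\le c_1\min\{\delta^2,d^{-2}\},\qquad b\ge\ell/c_1,\tag{4}$$

where $c_1\to0$ as $C_1\to\infty$. We call a quantity *negligible*, and write $\mathrm{negl}$, if it can be made smaller than any fixed power of $1/(mn)$ by enlarging $C_1$ and the absolute constants in tail bounds.

**Lemma 6.** *Assume (A.1) and (3), and let $Z\sim\mu$.*

*(a) The total variation distance between $\bar\mu$ and the law of $K+\sqrt\varepsilon G$ is negligible. So are $\mathbb P(Z\notin\mathcal B)$ and $\mathbb E\|Z-\Pi Z\|_F^2$.*

*(b) Let $Z$ be independent of a batch, and put $L=Z+\varepsilon T(\mathbf U)_S$. Given $L$ and the domains, $\mathbf U$ has law*

$$Q_0(d\mathbf v)\propto\exp\{-\Phi_0(L-\varepsilon T(\mathbf v)_S)/\varepsilon\}\,d\mathbf v\quad\text{on }\textstyle\prod_i\mathfrak E_i.$$

*This law is $\frac12$-strongly log-concave.*

*(c) If $Z'\sim\mu'$, then $\mathcal W_2^2(\mathrm{law}(\Pi Z'),\bar\mu)\le2\varepsilon\,\mathrm{KL}(\mu'\|\mu)$.*

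*Proof.* (a) Up to a constant, $\Phi_0(z)-\langle K,z\rangle$ is the sum over $S$ of the Huber function of $z_{jk}-\kappa_{jk}$. This function equals $x^2/2$ for $|x|\le\rho$, and $\rho|x|-\rho^2/2$ otherwise. So $\mu$ is a product measure with exponential tails, proportional on $\mathcal B$ to the stated Gaussian. Both put mass at most $Cm^2e^{-\rho^2/(2\varepsilon)}$ outside $\mathcal B$. Now apply (4).

(b) We have $\langle K,T(\mathbf u)\rangle=\langle K,T(\mathbf u)_S\rangle$. Given the domains, the joint density of $(L,\mathbf U)$ is therefore proportional to

$$e^{\langle K,L\rangle/\varepsilon}\exp\{-\Phi_0(L-\varepsilon T(\mathbf u)_S)/\varepsilon\}.$$

Strong log-concavity follows as in Lemma 2.

(c) The function $\Phi_0$ is convex with 1-Lipschitz gradient. Its Bregman divergence between $z$ and $z'$ is thus at least $\frac12\|\Pi z-\Pi z'\|_F^2$. Apply (F2). ∎

### 5.2 Contraction

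The actual round does not know $S$. The next result shows that it still contracts toward $\bar\mu$.

**Proposition 7.** *Assume (A.1), (A.2) and (3). For any random $\Theta\in\mathcal C$ independent of the batch,*

$$\mathcal W_2^2(\mathrm{law}(\Theta^+),\bar\mu)\le\tfrac12\mathcal W_2^2(\mathrm{law}(\Theta),\bar\mu)+(mn)^{-10}.$$

*Proof of Theorem 5.* The initial squared distance is at most $4\Lambda^2m\le(mn)^2$. After $J$ rounds it is at most $(mn)^{-8}$. By Markov's inequality, the final iterate can be coupled with $Y\sim\bar\mu$ so that their Frobenius distance exceeds $(mn)^{-2}$ with probability at most $(mn)^{-4}$.

The entries of $Y$ vanish outside $S$ and have size at least $3\delta/4$ on $S$. Thresholding at $\delta/2$ therefore recovers $S$ and $\sigma$, and does not increase the distance to $Y$. Lemma 6(a) gives (b). Finally, $\|G\|_\infty\le C\sqrt\ell$ except with negligible probability, and $\varepsilon\le C\Gamma\ell/n$. This gives (c). ∎

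## 6 Conclusion

For truncated Gaussians on convex domains, the sparsity, signal and curvature conditions (A.1) and (A.2) suffice for efficient graph recovery from polylogarithmically many samples. The guarantee includes domains on which the bound for component-wise score matching requires at least $m$ samples. It also includes a domain on which maximum likelihood is entrywise inconsistent.

Assumption (A.2) is a real restriction. For example, take the centered ball of radius $\sqrt m/2$ with $K=I$. There $|X|^2$ has bounded variance, so $\gamma$ must decay with $m$. It remains open whether a lower bound on the covariance of $X$ can replace (A.2). Our estimator also requires log-concave sampling, which costs more than minimizing a quadratic loss.

## Appendix A: Proofs

### Proof of Proposition 7

We absorb the current error into a small tilt of the data distribution. We then compare $Q$ with $Q_0$ through the Gibbs variational principle.

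By (3), the numbers $\Lambda$, $\Gamma$, $1/\delta$ and $1/\varepsilon$ are at most $n$. Every random quantity that we restrict to a good event below has second moment at most a fixed power of $mn$. By Cauchy–Schwarz, events of negligible probability therefore contribute negligibly to its expectation.

Couple $\Theta$ optimally with $\Pi Z$, where $Z\sim\mu$, independently of the batch. Put

$$W=H(\Theta),\qquad\Delta=W-\delta\sigma-Z,\qquad a=\frac{\|\Delta\|_F^2}{\Gamma\gamma},\qquad\bar a=\mathbb Ea.$$

If $y=0$ or $|y|\ge3\delta/4$, then $|H(x)-H(y)|\le9|x-y|$ for all $x$. Since $H(\Pi Z)=\Pi Z+\delta\sigma$, Lemma 6(a) gives

$$\bar a\le\frac C{\Gamma\gamma}\mathcal W_2^2(\mathrm{law}(\Theta),\bar\mu)+\mathrm{negl}.\tag{5}$$

**Step 1: The tilt.** Let $A$ maximize

$$\langle A,\Delta\rangle-\Gamma\psi(A)-\tfrac\delta2\|A_{S^c}\|_1\quad\text{over }\|A\|_{\rm op}\le\tfrac12.$$

The optimality conditions give

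$$\Delta-\Gamma\nabla\psi(A)=R+D_0.\tag{6}$$

Here $\langle R,A\rangle=\frac12\|R\|_*$. The matrix $D_0$ is supported on $S^c$, with $\|D_0\|_\infty\le\delta/2$ and $\langle D_0,A\rangle=\frac\delta2\|A_{S^c}\|_1$. Pairing (6) with $A$ yields

$$\tfrac12\|R\|_*+\Gamma\langle\nabla\psi(A),A\rangle+\tfrac\delta2\|A_{S^c}\|_1=\langle\Delta,A\rangle.$$

By convexity, $\langle\nabla\psi(A),A\rangle\ge\psi(A)\ge0$. By (A.2), the left side is thus at least $\Gamma\gamma\|A\|_F^2$. Hence $\|A\|_F\le\|\Delta\|_F/(\Gamma\gamma)$ and $\langle\Delta,A\rangle\le a$.

The quantity $\langle\nabla\psi(A),A\rangle$ is the expected symmetrized relative entropy between $P_{K,\mathfrak E}$ and $P_{K+A,\mathfrak E}$. Therefore

$$\|R\|_*\le2a,\qquad\mathbb E_{\mathfrak E}\,\mathrm{KL}(P_{K+A,\mathfrak E}\|P_{K,\mathfrak E})\le a/\Gamma.\tag{7}$$

Restriction to $S$ increases the operator norm by at most a factor $\sqrt d$, as one sees by bounding row sums. By duality,

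$$\|R_S\|_*+\|R_{S^c}\|_*\le C\sqrt d\,a.\tag{8}$$

Given $(\Theta,Z)$, draw $\tilde U_i\sim P_{K+A,\mathfrak E_i}$, optimally coupled with $U_i$ and independently over $i$. By (F1) and (7), the conditional mean of $|\tilde U_i-U_i|^2$ is at most $2a/\Gamma$. With $\bar t=\mathbb Et(U)$, the conditional mean of $t(\tilde U_i)$ is $\bar t+\nabla\psi(A)$. Define

$$\xi=\big[\Gamma\nabla\psi(A)-\varepsilon(T(\tilde{\mathbf U})-T(\mathbf U))\big]_S.$$

Given $(\Theta,Z)$, this is a centered sum of $b$ independent terms.

Let $\mathbf v_{\cdot j}\in\mathbb R^b$ collect the $j$th coordinates of a batch. Cauchy–Schwarz gives

$$\|(T(\mathbf v)-T(\mathbf v'))_S\|_F\le\tfrac12\sqrt d\,|\mathbf v-\mathbf v'|\max_j|\mathbf v_{\cdot j}+\mathbf v'_{\cdot j}|.\tag{9}$$

By symmetry and (F1), the coordinates of $U_i$ and $\tilde U_i$ are sub-Gaussian with an absolute constant. They are thus at most $C\sqrt\ell$ outside a negligible event. Applying (9) to single observations gives

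$$\mathbb E\|\xi\|_F^2\le C\varepsilon^2b\,d\ell\,\bar a/\Gamma+\mathrm{negl}=C\varepsilon d\ell\,\bar a+\mathrm{negl}.\tag{10}$$

**Step 2: A competitor to $Q$.** Let $G'$ be an independent standard Gaussian in the Euclidean space of symmetric matrices supported on $S^c$. Set

$$L=Z+\varepsilon T(\tilde{\mathbf U})_S,\qquad B=W_{S^c}+\sqrt{\Gamma\varepsilon}\,G',\qquad\mathcal O=((\mathfrak E_i)_{i\le b},L,B).$$

Let $Q'$ be the conditional law of $\tilde{\mathbf U}$ given $\mathcal O$. The noisy copy $B$ allows $Q'$ to correct false entries of $W$ at a small cost in entropy.

Let $\nu$ be the law that $(\mathcal O,\tilde{\mathbf U})$ would have with $A$ replaced by $0$ and $B$ replaced by $\sqrt{\Gamma\varepsilon}\,G'$. By Lemma 6(b), its conditional law given $\mathcal O$ is $Q_0$. Condition on $(\Theta,Z)$, and use (7) and $W_{S^c}=\Delta_{S^c}$. This gives

$$\mathrm{KL}(\mathrm{law}(\mathcal O,\tilde{\mathbf U})\|\nu)\le\frac{b\bar a}\Gamma+\frac{\mathbb E\|\Delta\|_F^2}{2\Gamma\varepsilon}\le\frac{2\bar a}\varepsilon.$$

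Let $k_0$ be the relative entropy of the $\mathcal O$-marginals. Put $k'=\mathbb E\,\mathrm{KL}(Q'\|Q_0)$ and $k=\mathbb E\,\mathrm{KL}(Q\|Q_0)$. The chain rule gives

$$\varepsilon(k_0+k')\le2\bar a.\tag{11}$$

Also $k<\infty$, because both potentials grow at most quadratically and both laws have Gaussian tails.

Given all variables introduced so far, draw $\mathbf V\sim Q$ and $\mathbf V'\sim Q'$ from an optimal coupling. Then $(\mathcal O,\mathbf V')$ has the law of $(\mathcal O,\tilde{\mathbf U})$. Applying (F1) to $Q_0$ gives

$$\mathbb E|\mathbf V-\mathbf V'|^2\le8(k+k').\tag{12}$$

**Step 3: The variational comparison.** Put $z(\mathbf v)=L-\varepsilon T(\mathbf v)_S$ and $Y(\mathbf v)=\Pi z(\mathbf v)$. From (6),

$$M(\mathbf v)_S=\delta\sigma+z(\mathbf v)+R_S+\xi.\tag{13}$$

Define the gap

$$g(\mathbf v)=\Phi(M(\mathbf v))-\phi(Y(\mathbf v);M(\mathbf v))\ge0.$$

Strong concavity of $\phi$ implies

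$$g(\mathbf V)\ge\tfrac12\|\Theta^+-Y(\mathbf V)\|_F^2.\tag{14}$$

On $\mathcal B$ we have $\|Y\|_1=\langle\sigma,Y\rangle$. So (13) yields

$$\Phi(M(\mathbf v))=\Phi_0(z(\mathbf v))+g(\mathbf v)+\langle Y(\mathbf v),R+\xi\rangle.$$

Thus $Q$ minimizes $\varepsilon\,\mathrm{KL}(P\|Q_0)+\mathbb E_P[g+\langle Y,R+\xi\rangle]$ over laws $P$. Comparing with $P=Q'$ and averaging,

$$\varepsilon k+\mathbb Eg(\mathbf V)\le\varepsilon k'+\mathbb Eg(\mathbf V')+\mathbb E\langle R+\xi,Y(\mathbf V')-Y(\mathbf V)\rangle.\tag{15}$$

**Step 4: The gap of the competitor.** By Bernstein's inequality and (4), outside a negligible event each of

$$\sqrt{\Gamma\varepsilon}\,G',\qquad\varepsilon T(\mathbf U)-\Gamma\bar t,\qquad\varepsilon T(\tilde{\mathbf U})-\Gamma(\bar t+\nabla\psi(A))$$

has all entries of size at most $C\sqrt{\Gamma\varepsilon\ell}\le\delta/8$.

Write $\Xi(\mathbf v)=B+[\Gamma\bar t-\varepsilon T(\mathbf v)]_{S^c}$. Let $\omega(\mathbf v)$ be the nuclear-norm distance from $\Xi(\mathbf v)$ to the set of matrices supported on $S^c$ with entries of size at most $3\delta/4$. By (6), $\omega(\tilde{\mathbf U})\le\|R_{S^c}\|_*$ on the event just described. Since $(B,\mathbf V')$ and $(B,\tilde{\mathbf U})$ have the same law, (8) gives

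$$\mathbb E\omega(\mathbf V')\le C\sqrt d\,\bar a+\mathrm{negl}.$$

Similarly, $z(\mathbf V')$ has the law of $z(\tilde{\mathbf U})=Z$. So $Y(\mathbf V')=z(\mathbf V')$ outside a negligible event. Moreover,

$$M(\mathbf V')_{S^c}=-\sqrt{\Gamma\varepsilon}\,G'+[\varepsilon T(\mathbf U)-\Gamma\bar t]_{S^c}+\Xi(\mathbf V').$$

Combining these facts with (13), outside a negligible event we have

$$M(\mathbf V')=Y+(\delta\sigma+D)+\xi+R',\qquad Y=Y(\mathbf V').$$

Here $D$ is supported on $S^c$, $\|D\|_\infty\le\delta$, and $\|R'\|_*\le\|R_S\|_*+\omega(\mathbf V')$.

The matrix $\delta\sigma+D$ is a subgradient of $\delta\|\cdot\|_1$ at $Y$. Hence, for every $\Theta'\in\mathcal C$,

$$\begin{aligned}\phi(\Theta';M(\mathbf V'))-\phi(Y;M(\mathbf V'))&\le\langle\Theta'-Y,\xi+R'\rangle-\tfrac12\|\Theta'-Y\|_F^2\\&\le\tfrac12\|\xi\|_F^2+2\Lambda\|R'\|_*.\end{aligned}$$

By (4), (8) and (10),

$$\mathbb Eg(\mathbf V')\le C\sqrt d\,\Lambda\bar a+\mathrm{negl}.\tag{16}$$

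**Step 5: The linear term.** The set $\mathcal B$ has operator-norm diameter at most 1. So $R$ contributes at most $2\bar a$ to (15).

Outside a negligible event, every $|\mathbf V_{\cdot j}|$ and $|\mathbf V'_{\cdot j}|$ is at most $C\sqrt b$. For $\mathbf V$ this follows from Lemma 2, (F1) and (4). For $\mathbf V'$ it follows from the same bound for $\tilde{\mathbf U}$. By (9), (12) and $\varepsilon b=\Gamma$,

$$\mathbb E\|Y(\mathbf V')-Y(\mathbf V)\|_F^2\le Cd\Gamma\varepsilon(k+k')+\mathrm{negl}.$$

Young's inequality then gives

$$\mathbb E\langle\xi,Y(\mathbf V')-Y(\mathbf V)\rangle\le\tfrac\varepsilon2(k+k')+Cd\Gamma\,\mathbb E\|\xi\|_F^2+\mathrm{negl}.$$

By (10) and (4), the middle term is at most $\bar a+\mathrm{negl}$.

**Step 6: Conclusion.** Insert these bounds, (11) and (16) into (15). We obtain

$$\varepsilon(k_0+k)+\mathbb Eg(\mathbf V)\le C\sqrt d\,\Lambda\bar a+\mathrm{negl}.$$

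By the chain rule and convexity, $\mathrm{KL}(\mathrm{law}(\mathcal O,\mathbf V)\|\nu)\le k_0+k$. Under $\nu$, the matrix $z(\cdot)$ has law $\mu$. Data processing and Lemma 6(c) therefore give

$$\mathcal W_2^2(\mathrm{law}(Y(\mathbf V)),\bar\mu)\le2\varepsilon(k_0+k).$$

Together with (14) and (5), this shows that

$$\mathcal W_2^2(\mathrm{law}(\Theta^+),\bar\mu)\le\frac{C\sqrt d\,\Lambda}{\Gamma\gamma}\mathcal W_2^2(\mathrm{law}(\Theta),\bar\mu)+\mathrm{negl}.$$

The coefficient is $C/C_0$. Choose $C_0$ to make it at most $1/2$, and then choose $C_1$. ∎

### Proof of Proposition 3

In both parts we verify the hypothesis of Lemma 1 for all symmetric $A$.

**(a)** Without truncation, $\bar X$ and $U\sim\mathcal N(0,K^{-1})$ are independent. Let $\alpha(\bar X)$ be the mass of $\mathfrak E$ under the latter law. Truncation multiplies the density of $\bar X$ by at most $\alpha(\bar X)/\alpha^2$. Hence $\alpha(\bar X)\ge\alpha^2/2$ with probability at least $1/2$.

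The set $\mathfrak E$ is an intersection of at most $2N$ half-spaces. Normalize their linear forms to have unit variance under $\mathcal N(0,K^{-1})$. If $\|K'-K\|_{\rm op}\le r\le1/2$, replacing $K$ by $K'$ changes their covariances by at most $2r$.

Take $r=c\alpha^4/\log^2(2N)$. On the event above, (F4) shows that $\mathfrak E$ has mass at least $\alpha^2/4$ under $\mathcal N(0,K'^{-1})$. The variance of $\langle A,t\rangle$ under this Gaussian is at least $\|A\|_F^2/(8\Lambda^2)$. By (F3), we may take $\gamma_0=c\alpha^8/\Lambda^2$.

**(b)** Fix $K'$ with $\|K'-K\|_{\rm op}\le1/2$, and let $u\mid\mathfrak E\sim P_{K',\mathfrak E}$. We have $\mathfrak E=\{u:|a_i^\top u|\le r_i,\ i\le N\}$, where $r_i/\sqrt2$ is the distance from $a_i^\top\bar X$ to $\{l_i,h_i\}$.

*Few constraints are nearly active.* A univariate log-concave density is bounded by the reciprocal of its standard deviation. Thus $\mathbb P(r_i\le x)\le2x\sqrt\beta$. Given $\mathfrak E$, the variable $a_i^\top u$ is symmetric and unimodal, so $r_i-|a_i^\top u|\le xr_i$ with probability at most $x$.

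For $x\in(0,1)$, let $\mathcal N_x=\{i:r_i-|a_i^\top u|\le x^2\}$. Then

$$\mathbb P(i\in\mathcal N_x)\le p:=3x\sqrt\beta,\qquad\mathbb P(|\mathcal N_x|>N/\beta)\le\beta p.$$

Let $f(u)=\frac12u^\top Au+e^\top u$ for a fixed vector $e$. Put $y=\nabla f$ and $\tau^2=\|A\|_F^2+|e|^2$. Let $P$ project onto the span of $\{a_i:i\in\mathcal N_x\}$. If $|\mathcal N_x|\le N/\beta$, then $P\preceq\beta\sum_{i\in\mathcal N_x}a_ia_i^\top$.

By (F1), $\mathbb E|y|^4\le C\tau^4$ and $\sum_i(\mathbb E(a_i^\top y)^4)^{1/2}\le C\beta\tau^2$. Cauchy–Schwarz gives

$$\mathbb E|Py|^2\le C\beta^2\sqrt p\,\tau^2.\tag{17}$$

*A test vector field.* For each normal $a=\pm a_i$ with $r_i<\infty$, let $s_a=r_i-a^\top u$. Define

$$\Omega=\Big(I+\sum_aaa^\top/s_a^2\Big)^{-1},\qquad v=\Omega y.$$

On the kernel of $P$, the quadratic form of $\Omega^{-1}$ is at most $1+2\beta/x^4$ times the Euclidean one. Therefore

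$$v^\top y\ge|y-Py|^2/(1+2\beta/x^4).\tag{18}$$

The Jacobian of $v$ is $\Omega\Sigma$, where $\Sigma=A-2\sum_a(a^\top v)aa^\top/s_a^3$. Put $b_a=\Omega^{1/2}a/s_a$. Since $\sum_ab_ab_a^\top\preceq I$, we have $\|\sum_ac_ab_ab_a^\top\|_F^2\le\sum_ac_a^2$ for any scalars $c_a$. Also $\sum_a(a^\top v/s_a)^2\le|y|^2$. Hence

$$\operatorname{tr}((\nabla v)^2)=\|\Omega^{1/2}\Sigma\Omega^{1/2}\|_F^2\le(\|A\|_F+2|y|)^2.$$

For a smooth field compactly supported in the interior of $\mathfrak E$, put $\mathcal Dv=v^\top K'u-\operatorname{div}v$. Integration by parts, conditionally on $\mathfrak E$, gives

$$\mathbb E\mathcal Dv=0,\qquad\mathbb E[f\,\mathcal Dv]=\mathbb E[v^\top y],\qquad\mathbb E(\mathcal Dv)^2=\mathbb E[\operatorname{tr}((\nabla v)^2)+v^\top K'v].$$

Apply these identities to $\chi v$, where $\chi$ is a product of cutoffs in the variables $j^{-1}\log s_a$ and $j^{-1}\log(1+|u|^2)$. As $j\to\infty$, $|\Omega^{1/2}\nabla\chi|\to0$ uniformly, so the terms containing $\nabla\chi$ vanish. Cauchy–Schwarz, (17) and (18) now give

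$$\mathbb E\operatorname{Var}(f\mid\mathfrak E)\ge\frac{cx^8}{\beta^2\Lambda\tau^2}\Big(\mathbb E|y|^2-C\beta^2\sqrt p\,\tau^2\Big)_+^2.$$

First take $A=0$ and $x=\beta^{-C}$. This shows that $\mathbb Euu^\top\succeq(\beta\Lambda)^{-C}I$. Next take $e=0$, so that $\mathbb E|y|^2\ge(\beta\Lambda)^{-C}\|A\|_F^2$. Choosing $x=(\beta\Lambda)^{-C'}$ with $C'$ large gives $\gamma_0=(\beta\Lambda)^{-C''}$. ∎

### Proof of Proposition 4

Let $P$ be the true law. By the Markov and Chebyshev inequalities, $\mathfrak D$ has probability at least $1/2$ under any law with

$$\mathbb Eh\le0,\qquad\operatorname{Var}h\le2,\qquad\mathbb Ew^2\le2.\tag{19}$$

This includes $\mathcal N(0,I)$.

**(a)** Fix $\|A\|_{\rm op}\le1/2$ and let $q=\langle A,t\rangle$. For any law $\nu$,

$$\psi(A)=\log\mathbb E_Pe^{q-\mathbb E_Pq}\ge\mathbb E_\nu q-\mathbb E_Pq-\mathrm{KL}(\nu\|P).$$

Let $\theta$ be the average diagonal entry of $A$ on the $z$-block. Let $A_0$ be $\theta$ times the identity on that block, and put $A_1=A-A_0$. These two matrices are orthogonal. For a small absolute constant $x>0$, define $\nu_0$ as follows.

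- If $\|A_1\|_F^2\ge\|A\|_F^2/2$, take $\nu_0=\mathcal N(0,I-xA_1)$. Then $\mathbb Eh\le0$ by Jensen's inequality.
- Otherwise, fix a bounded even function $f$ with $\mathbb Ef(\zeta)=\mathbb E|\zeta|f(\zeta)=0$ and $\mathbb E\zeta^2f(\zeta)=1$, for standard normal $\zeta$. Let $\nu_0$ have density $\prod_i(1-x\theta f(z_i))$ with respect to $\mathcal N(0,I)$.

In both cases (19) holds and $\operatorname{Var}_{\nu_0}q\le C\|A\|_F^2$. Relative to $\mathcal N(0,I)$, the mean of $q$ increases by at least $x\|A\|_F^2/4$, and the relative entropy is at most $Cx^2\|A\|_F^2$.

Conditioning both laws on $\mathfrak D$ changes each mean by at most $C\|A\|_F$. By the chain rule, it at most doubles the relative entropy. For small $x$ we conclude that

$$\psi(A)\ge c\|A\|_F^2-C\|A\|_F.$$

This proves the claim when $\|A\|_F$ exceeds a large constant.

For the remaining $A$, the variable $q_0=q-\mathbb E_Pq$ has variance at least $c\|A\|_F^2$ by (F3). Its fourth moment is at most $C\|A\|_F^4$. The Paley–Zygmund inequality gives $P(|q_0|\ge c\|A\|_F)\ge c$. Since $e^y\ge1+y+c\min\{y^2,1\}$, we again obtain $\psi(A)\ge c\|A\|_F^2$.

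**(b)** Let $K^\circ$ maximize the untruncated Gaussian likelihood on the stated pattern. Its $z$-block is $\operatorname{diag}(s_i^{-2})$, where $s_i^2$ is the sample second moment of $z_i$. Its other block is the inverse sample second moment matrix of $(x_1,x_2)$.

Under $\mathcal N(0,I)$, the variable $h$ is independent of $w$ and converges to a nondegenerate centered normal. The limiting probability of $\mathfrak D$ given $w$ is strictly decreasing in $w^2$. Hence $\mathbb E_Pw^2\to v_\infty\in(0,1)$. Under $P$, the variable $(x_1-x_2)/\sqrt2$ is standard normal and independent of $w$. It follows that, in probability,

$$\kappa^\circ_{12}\to\tfrac12(v_\infty^{-1}-1)>0.$$

Exchangeability and Cauchy–Schwarz give $\mathbb E_Pz_i^2=1+O(m^{-1/2})$. So $\max_i|s_i-1|\to0$ in probability, by (F1) and Bernstein's inequality.

Now consider $\bar s=(m-2)^{-1/2}\sum_i(s_i-1)$. For untruncated standard normal data, it has mean at most $-c\sqrt m/n$ and is $n^{-1/2}$-Lipschitz. The true law of the sample has density at most $2^n$ with respect to the untruncated law. Therefore

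$$\mathbb P\big(\bar s>2-c\sqrt m/n\big)\le2^ne^{-2n},$$

and $\bar s\to-\infty$ in probability.

The mean of $h$ under $\mathcal N(0,(K^\circ)^{-1})$ is $\sqrt{2/\pi}\,\bar s$. Let $K'$ range over a small Frobenius ball of fixed radius about $K^\circ$, within the pattern. Under $\mathcal N(0,K'^{-1})$, this mean changes by $O(1)$, while $\operatorname{Var}h$ and $\mathbb Ew^2$ stay bounded. So the Gaussian mass of $\mathfrak D$ tends to 1 uniformly on the ball.

The truncated and untruncated average log-likelihoods thus differ by $o(1)$ uniformly on the ball. The untruncated one is uniformly strongly concave there, with maximum at $K^\circ$. The truncated one is concave on the whole parameter set. Its maximizer is therefore within $o(1)$ of $K^\circ$, with probability tending to one. ∎
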